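\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\norm}[2][]{\|#2\|_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eprior}{e_{\mathrm{prior}}}
\newcommand{\epost}{e_{\mathrm{post}}}
\newcommand{\edisc}{e_{\mathrm{disc}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The price of convexity in sparse regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalties $\sum|x_k|^{p_k}$ with exponents below one are used in the hope that they recover sparse solutions of linear ill-posed problems better than convex penalties do. We determine how much they can gain when the competitor is an arbitrary convex functional, designed with full knowledge of the operator and the noise level. Let $\omega(\delta)$ be the optimal $\ell^1$ error on a ball of the nonconvex penalty, and let $p=\liminf p_k$. For every operator there is a convex penalty which, with an a priori parameter choice, has error at most $\omega(\delta)^{(2-p)/(3-2p)-o(1)}$, and this exponent is sharp. For instance, there is an operator for which the $\ell^{1/2}$ penalty converges with order $2/3$, while the best convex penalty converges with order $1/2$. If $p<1$, a loss of order remains even when the parameter is chosen with knowledge of the true solution. Hence convex penalties can always match the order of the nonconvex one if and only if $p_k\to1$.
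\end{abstract}

\section{Introduction}

We consider linear ill-posed equations $Ax=y$ whose solution is a sequence of coefficients, most of which are known to be negligible. Since \cite{DDD}, the usual way to exploit this knowledge has been Tikhonov regularization with an $\ell^p$ penalty. One then has to decide whether to stay in the convex range $p\ge1$ or to accept the difficulties of $p<1$.

Convergence rates are available on both sides, see \cite{GHS,BFH,FG,MH} for convex penalties and \cite{Zarzer,Grasmair,BL} for nonconvex ones. Lorenz and Resmerita \cite{LR} let the exponent vary and worked with the F-norms $\sum|x_k|^{p_k}$, see also \cite{GLR}. They asked how the exponents should be related to the a priori information, and what other penalties have to offer. These works analyze given penalties. They leave open whether nonconvexity is needed, since some other convex functional, adapted to the operator, might do equally well.

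The limitations of convex penalties that we are aware of concern restricted classes or other settings. Zhang, Wainwright and Jordan \cite{ZWJ} prove a lower bound for the prediction error of separable penalties, and Pathak and Ma \cite{PM} study the suboptimality of the Lasso. Barriers for random designs in a proportional limit are obtained in \cite{CM,TYR}. Bellec \cite{Bellec} gives lower bounds for convex estimators in terms of a noise barrier and a large signal bias, two effects which also underlie our proofs. Traonmilin, Gribonval and Vaiter \cite{TGV} look for the best convex penalty that is independent of the operator.

In this work we allow every convex penalty. We take a ball of the F-norm as a priori information and denote by $\omega(\delta)$ its modulus of stability in the $\ell^1$ norm. No method has a smaller worst-case error, and regularization with the F-norm attains it up to a constant. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:prior}) is that the best error which convex penalties with an a priori parameter choice can guarantee for all operators is
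\[
\omega(\delta)^{\kappa(p)+o(1)},\qquad \kappa(p)=\frac{2-p}{3-2p},\qquad p=\liminf_k p_k .
\]
For $p<1$ no parameter choice removes the loss of order, and the discrepancy principle can lose half of the order, however close $p$ is to one (Theorem~\ref{thm:post}). For constant exponents, these lower bounds hold on the ordinary $\ell^p$ ball. In the other direction, a weakened form of Nakano's condition for $\ell^{p_k}=\ell^1$ already makes the loss a constant on unweighted balls, independently of the dimension (Theorem~\ref{thm:nakano}).

The lower bounds are the main difficulty. To suppress noise, a convex penalty has to bend a little at each sparse vector. We construct operators for which these small effects add up to a large bias along a long chain of vectors, all of which remain sparse and stably determined by their data.

\section{F-norm balls and the modulus of stability}

All spaces are real. We fix exponents with $0<\underline p\le p_k\le1$ and radii $0\le r_k\le1$, not all zero, and put
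\[
h(x)=\sum_k|x_k/r_k|^{p_k},\qquad K=\{x\in\ell^1: h(x)\le1\}.
\]
Here $r_k=0$ stands for the constraint $x_k=0$. The choice $r_k\equiv1$ gives the F-norm of \cite{LR}, and decaying radii express smoothness. The functional $h$ is subadditive. The set $K$ is a symmetric, star-shaped and weak$^*$ compact subset of the unit ball of $\ell^1=(c_0)^*$.

A bounded linear operator $A$ from $\ell^1$ into a Hilbert space $Y$ is called \emph{admissible} if $Ae_k\to0$ weakly, which means that $A$ is weak$^*$-to-weak continuous. Every operator that is bounded on $\ell^2$ is admissible. The \emph{modulus of stability} is
\[
\omega(\delta)=\sup\{\norm[1]{x}: x\in K,\ \norm{Ax}\le\delta\}\in(0,1].
\]
By scaling, we have for $\lambda\ge1$
\begin{equation}\label{eq:scale}
h(x)\le\lambda^{\underline p},\quad\norm{Ax}\le\lambda\delta\quad\Longrightarrow\quad\norm[1]{x}\le\lambda\,\omega(\delta).
\end{equation}
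A pair $(x^\dag,y)$ is a \emph{$\delta$-instance} if $x^\dag\in K$ and $\norm{Ax^\dag-y}\le\delta$. We reconstruct $x^\dag$ by a minimizer $x_\alpha$ of
\begin{equation}\label{eq:tik}
\norm{Ax-y}^2+\alpha R(x).
\end{equation}
The following facts are standard, cf.\ \cite{EHN}.

\begin{proposition}\label{prop:opt}
\begin{enumerate}[\it (i)]
\item The worst-case error of any reconstruction method on the $\delta$-instances is at least $\omega(\delta)$.
\item For $R=h$ and $\alpha=\delta^2$, minimizers exist and satisfy $\norm[1]{x_\alpha-x^\dag}\le3^{1/\underline p}\omega(\delta)$ for every $\delta$-instance.
\end{enumerate}
\end{proposition}
\begin{proof}
If $x\in K$ and $\norm{Ax}\le\delta$, then $(x,0)$ and $(-x,0)$ are $\delta$-instances, which proves (i). In (ii), existence follows from weak$^*$ compactness. Comparison with $x^\dag$ gives $\norm{Ax_\alpha-y}^2+\delta^2h(x_\alpha)\le2\delta^2$. Thus $h(x_\alpha-x^\dag)\le3$ and $\norm{A(x_\alpha-x^\dag)}\le3\delta$, and \eqref{eq:scale} applies.
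\end{proof}

Now let $R$ range over all proper convex functions $\ell^1\to(-\infty,\infty]$. The best error with an a priori parameter choice is
\[
\eprior(\delta)=\inf_{R,\,\alpha>0}\ \sup_{(x^\dag,y)}\ \inf\{\norm[1]{x-x^\dag}: x\text{ minimizes \eqref{eq:tik}}\},
\]
where the supremum is over the $\delta$-instances and $\inf\emptyset=\infty$. So $R$ and $\alpha$ may depend on $A$, $K$ and $\delta$ in any way.

To cover all other parameter choices, call $x$ an \emph{$R$-fit} to $y$ if $R(x)<\infty$ and $x$ minimizes $\norm{Az-y}$ subject to $R(z)\le R(x)$. Every minimizer of \eqref{eq:tik}, for any $\alpha>0$, is an $R$-fit. We put
\[
\epost(\delta)=\inf_{R}\ \sup_{(x^\dag,y)}\ \inf\{\norm[1]{x-x^\dag}: x\text{ is an $R$-fit to }y\}\le\eprior(\delta).
\]
Here the parameter may depend on $y$ and even on $x^\dag$. Both quantities are nondecreasing in $\delta$. Finally, for a fixed $\tau\ge1$ we define $\edisc(\delta)$ like $\epost(\delta)$, but admit only $R$-fits with $\norm{Ax-y}\le\tau\delta$, as the discrepancy principle requires.

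\section{Convex penalties -- the attainable rates}

For a Borel probability measure $\mu$ on $K$ let $\bar\mu\in\ell^1$ be its barycenter. We use the penalty
\[
R_A(x)=\min\Big\{\int_K\norm{Az}^2\,d\mu(z):\ \bar\mu=x\Big\},
\]
with value $\infty$ if there is no such $\mu$. It is a convex envelope of the kind known from atomic norms and the $k$-support norm \cite{CRPW,AFS}, formed with the norm of the data space.

With its weak$^*$ topology, $K$ is compact and metrizable, and hence so is its set of probability measures. On this set $\mu\mapsto\bar\mu$ is affine and weak$^*$ continuous, and the integral is affine and lower semicontinuous. Therefore the minimum is attained, $R_A$ is convex with weak$^*$ compact sublevel sets, and \eqref{eq:tik} with $R=R_A$ has minimizers. We estimate them by Maurey's sampling argument \cite{Pisier}.

\begin{lemma}\label{lem:sample}
Let $(x^\dag,y)$ be a $\delta$-instance, let $x_\alpha$ minimize \eqref{eq:tik} with $R=R_A$, and let $\mu$ attain $R_A(x_\alpha)$. Let $z_1,\dots,z_m$ be independent with law $\mu$, and put $x'=x^\dag/(1+\alpha)$ and $v=\frac1m\sum_iz_i-x'$. Then
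\[
\norm[1]{x_\alpha-x'}\le\E\norm[1]{v},\qquad\norm[1]{x'-x^\dag}\le\alpha,\qquad\E\norm{Av}^2\le\Big(4+\frac1{\alpha m}\Big)\delta^2 .
\]
\end{lemma}
\begin{proof}
The first claim is Jensen's inequality and the second follows from $\norm[1]{x^\dag}\le1$. With $y'=y/(1+\alpha)$ and $V=\int\norm{A(z-\bar\mu)}^2d\mu$ we have
\[
\norm{A\bar\mu-y}^2+\alpha\int\norm{Az}^2d\mu=(1+\alpha)\norm{A\bar\mu-y'}^2+\alpha V+\frac{\alpha}{1+\alpha}\norm{y}^2 .
\]
This holds for every probability measure on $K$, and our $\mu$ minimizes the left hand side. Comparison with the point mass at $x'\in K$ gives
\[
(1+\alpha)\norm{Ax_\alpha-y'}^2+\alpha V\le\delta^2/(1+\alpha).
\]
Hence $\norm{A(x_\alpha-x')}\le2\delta$ and $V\le\delta^2/\alpha$. Finally, $\E\norm{Av}^2=\norm{A(x_\alpha-x')}^2+V/m$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<q\le1$ and $p_k\ge q$ for all $k>k_0$. Let $A$ be admissible, $R=R_A$ and $\alpha=\omega(\delta)^{\kappa(q)}$. Then for every $\delta$-instance, every minimizer of \eqref{eq:tik} satisfies
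\[
\norm[1]{x_\alpha-x^\dag}\le C\,\omega(\delta)^{\kappa(q)},
\]
where $C$ depends only on $q$, $k_0$ and $\underline p$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:sample} with $m=\lceil\alpha^{-q/(2-q)}\rceil$, and put $\lambda=m^{1/q-1}$. Then $\lambda^2m\ge1/\alpha$, so $\E\norm{Av}\le\sqrt5\,\lambda\delta$. Each of the first $k_0$ terms of $h\big(\sum_iz_i/(m\lambda)\big)$ is at most one. By subadditivity, the others add up to at most $m(m\lambda)^{-q}=1$. Thus $h(v/\lambda)\le k_0+2$, and \eqref{eq:scale} applied to $v/\lambda$ yields
\[
\norm[1]{v}\le\big((k_0+2)^{1/\underline p}\lambda+\norm{Av}/\delta\big)\,\omega(\delta).
\]
It follows that $\E\norm[1]{v}\le C\alpha^{-(1-q)/(2-q)}\omega(\delta)=C\alpha$.
\end{proof}

Since $\kappa(1)=1$, no order is lost if $p_k\to1$. It is natural to ask when only a constant is lost. Define $\pi_k$ by $1/p_k+1/\pi_k=1$, and use the convention $\Lambda^{-\infty}=0$. A theorem of Nakano says that $\ell^{p_k}=\ell^1$ if and only if $\sum_k\Lambda^{-|\pi_k|}<\infty$ for some $\Lambda>1$, see \cite{Nakano,Simons,LR}. A weaker condition suffices for our purpose.

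\begin{theorem}\label{thm:nakano}
Let $r_k\in\{0,1\}$ and assume that
\begin{equation}\label{eq:square}
\sum_k\Lambda^{-\pi_k^2}<\infty\quad\text{for some }\Lambda>1 .
\end{equation}
For $R=R_A$ and $\alpha=\omega(\delta)$, every minimizer of \eqref{eq:tik} for a $\delta$-instance satisfies $\norm[1]{x_\alpha-x^\dag}\le C\omega(\delta)$, where $C$ depends only on the sequence $\{p_k\}$.
\end{theorem}
\begin{proof}
Write $\omega=\omega(\delta)$. The error is at most $2$, so we may assume $\omega\le1/2$. Use Lemma~\ref{lem:sample} with $m=\lceil1/\omega\rceil\le\omega^{-2}$, so that $\E\norm{Av}^2\le5\delta^2$. Let $J$ be the set of $k$ with $(1-p_k)\log(1/\omega)\le2\log\Lambda$. For $k\in J$ we have $m^{1-p_k}\le\Lambda^4$, and subadditivity gives $\sum_{k\in J}|v_k|^{p_k}\le\Lambda^4+1$. For $k\notin J$, comparing $|t|$ with $\omega^{1/(2-2p_k)}$ shows that
\[
|t|^{p_k}\le\omega^{-1/2}|t|+\omega^{|\pi_k|/2}\le\omega^{-1/2}|t|+\Lambda^{-\pi_k^2}.
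\]
So $h$ is bounded by a constant at the multiple of $v$ whose norm is $\min\{\norm[1]{v},\sqrt\omega\}$. By \eqref{eq:scale}, this minimum is at most $g\omega$, where $g=C+\norm{Av}/\delta\ge1$. If $\norm[1]{v}>\sqrt\omega$, we obtain $g^2\omega\ge1\ge\norm[1]{v}/2$. In both cases $\norm[1]{v}\le2g^2\omega$, and we take expectations.
\end{proof}

\begin{example}
Let $p_k=1-(\log(k+2))^{-a}$ with $a>0$. Then $\ell^{p_k}=\ell^1$ only for $a\ge1$, but \eqref{eq:square} holds for $a\ge1/2$. In this range $R_A$ is optimal on all finite sections of the unweighted ball, with a constant independent of the dimension and of the operator.
\end{example}

\begin{remark}\label{rem:disc}
Suppose that $\delta\le1$ and $\alpha$ is chosen such that $\delta\le\norm{Ax_\alpha-y}\le\tau\delta$. Then $R_A(x_\alpha)\le R_A(x^\dag)\le\norm{Ax^\dag}^2$, so the variance in the proof of Lemma~\ref{lem:sample} satisfies $V\le\norm{Ax^\dag}^2-\norm{Ax_\alpha}^2=O(\delta)$. Applying \eqref{eq:scale} to $z-x^\dag$ and integrating, we get $\norm[1]{x_\alpha-x^\dag}=O(\omega(\sqrt\delta))$.
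\end{remark}

\section{Lower bounds -- the a priori case}

From now on $p=\liminf p_k<1$, and $C$ denotes constants that depend only on $p$. We put
\[
\theta=\frac{2-2p}{2-p},\qquad\text{so that}\qquad\kappa(p)=\frac{2}{2+\theta}.
\]
H\"older's inequality gives
\begin{equation}\label{eq:holder}
\norm[1]{x}\le\norm[2]{x}^\theta\Big(\sum_k|x_k|^p\Big)^{(1-\theta)/p}.
\end{equation}

Our operators are assembled from finite pieces. A \emph{block} consists of linearly independent vectors $a_i$ (the \emph{atoms}) in a finite dimensional Hilbert space $H$, together with \emph{masses} $\beta_i\in(0,1]$. For a coefficient vector $c$ and $v\in H$ we write
\[
Tc=\sum_ic_ia_i,\qquad|c|_\beta=\sum_i\beta_i|c_i|,\qquad|v|_*=\max_i|\ip{a_i}{v}|/\beta_i .
\]
We use one block for every $n\ge4$ and mostly suppress the index $n$. Let
\[
N=2^{n^2},\qquad L=2^{Dn},\qquad\rho=2^{-n^{3/2}},\qquad\gamma=2^{-1/p}\rho/L^2,
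\]
where $D$ is a sufficiently large constant depending on $p$. Note that $L$, $\rho$ and $\gamma$ are all of the form $N^{o(1)}$. For $0<\vartheta\le\theta$, the sequence of blocks is called \emph{$\vartheta$-stable} if $\norm{a_i}\le L\beta_i$ and if, for $0<\eta\le1$, the conditions
\begin{equation}\label{eq:stable}
c=c'+c'',\qquad\sum_i|c_i'|^p\le1,\qquad|c''|_\beta\le\eta^\theta,\qquad\norm{Tc}\le\eta
\end{equation}
imply $|c|_\beta\le L\eta^\vartheta$.

\begin{proposition}\label{prop:assemble}
For every $\vartheta$-stable sequence of blocks there are positive radii, all equal to one if $p_k\equiv p$, and an injective admissible operator $A$ with $\norm{A}\le2$, such that $Y$ contains the space $H$ of each block and:
\begin{enumerate}[\it (i)]
\item if $\sum_i|c_i|^p\le L^p$, then $\gamma Tc=Ax^\dag$ for some $x^\dag\in K$;
\item $|\ip{Ax}{v}|\le\norm[1]{x}\,|v|_*$ for all $x\in\ell^1$ and $v\in H$;
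\item $\omega(\delta)\le\delta^{\vartheta-o(1)}$ as $\delta\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose an infinite set $I\subset\mathbb N$ with $\sum_{k\in I}\max_{0\le t\le1}|t^{p_k}-t^p|\le1/2$, taking $I=\mathbb N$ if $p_k\equiv p$. Put $r_k=1$ on $I$ and $r_k=2^{-k}$ elsewhere. Partition $I$ into groups $G_i$, one for each atom of each block, of size $g_i=\lfloor(\rho\beta_i)^{-p/(1-p)}\rfloor$. Then
\begin{equation}\label{eq:group}
\rho\beta_i\le g_i^{1-1/p}\le C\rho\beta_i .
\end{equation}
Let $P$ replace the entries in each group by their mean, and the entries outside $I$ by zero. For the $n$-th block put $c^n_i(x)=(\rho\beta_i)^{-1}\sum_{k\in G_i}x_k$, and define
\[
Ax=\Big(x-Px,\ \Big(\frac{\rho_n}{L_n}T_nc^n(x)\Big)_n\Big)\in Y=\ell^2\oplus\bigoplus_nH_n .
\]
We have $\norm{Ae_k}\le\sqrt2$, and each $Ae_k$ is orthogonal to all but finitely many others. So $A$ is admissible. Injectivity and (ii) follow from the definition. For (i), let $x^\dag$ have the constant value $2^{-1/p}\rho\beta_ic_i/(Lg_i)$ on $G_i$ and vanish outside the block. By \eqref{eq:group}, $\sum|x^\dag_k|^p\le1/2$, and hence $x^\dag\in K$.

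For (iii), let $x\in K$ and $\norm{Ax}\le\delta\le1$. Then $\sum_{k\in I}|x_k|^p\le3/2$ and $\norm[2]{x-Px}\le\delta$. Outside $I$ we have $|x_k|\le\min\{2^{-k},\delta\}$, so these entries have $\ell^1$ norm at most $C\delta^\theta$. The entries in $I$ with $x_k(Px)_k\le0$ have $\ell^2$ norm at most $\delta$, hence $\ell^1$ norm at most $C\delta^\theta$ by \eqref{eq:holder}. The remaining entries have a common sign in each group. Therefore
\begin{equation}\label{eq:sumblocks}
\norm[1]{x}\le C\delta^\theta+\sum_n\rho_n|c^n(x)|_\beta .
\end{equation}

For a group $G$ of size $g$, let $b_G=(2g^{-1}\sum_{k\in G}|x_k|^p)^{1/p}$. At least half of its entries have modulus at most $b_G$. Let $x''$ consist of those entries of all groups whose modulus exceeds $2b_G$. The identity
\[
\sum_{k\in G}(x-Px)_k^2=\frac1g\sum_{k,l\in G,\ k<l}(x_k-x_l)^2
\]
shows that $\norm[2]{x''}^2\le8\delta^2$, so $\norm[1]{x''}\le C\delta^\theta$. Fix a block, let $x''_{[n]}$ be the part of $x''$ in it, and put $c=c^n(x)$, $c''=c^n(x'')$ and $c'=c-c''$. By \eqref{eq:group},
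\[
\sum_i|c_i'|^p\le C,\qquad\rho|c''|_\beta\le\norm[1]{x''_{[n]}}\le C\delta^\theta,\qquad\norm{Tc}\le L\delta/\rho .
\]
In particular, $\rho|c|_\beta\le C\rho+\norm[1]{x''_{[n]}}$. Put $\eta=L\delta\rho^{-1/\theta}$. If $\eta\le1$, then a fixed multiple of $c$ satisfies \eqref{eq:stable}, which gives $\rho|c|_\beta\le CL^2\delta^\vartheta$. If $\eta>1$, then $\rho\le L\delta^\vartheta$. In both cases, for any $0<a<1$,
\[
\rho|c|_\beta\le\norm[1]{x''_{[n]}}+C\min\{\rho,L^2\delta^\vartheta\}\le\norm[1]{x''_{[n]}}+CL^2\rho^a\delta^{(1-a)\vartheta}.
\]
Since $\sum_nL_n^2\rho_n^a<\infty$, (iii) follows from \eqref{eq:sumblocks}.
\end{proof}

The first family of blocks is built on a tree. Put
\[
M=n^2,\qquad\sigma_j=(2^j/N)^{1/2}\quad(0\le j\le M),\qquad\eps=\sigma_0^\theta,\qquad\nu=\lceil1/\eps\rceil .
\]
A \emph{node} is a string $s\in\{1,\dots,\nu\}^t$ with $1\le t\le N$, and $s|l$ denotes its first $l$ letters. Let $2^{j(t)}$ be the largest power of two dividing $t$, and call $j(s)=j(t)$ the \emph{level} of $s$. Let $\{w_s\}$ be an orthonormal basis of $H$ and define
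\[
a_s=\sum_{t-2^{j(t)}<l\le t}\sigma_{j(l)}w_{s|l},\qquad\beta_s=\sigma_{j(s)}^\theta,\qquad y_s=\sum_{1\le l\le t}\sigma_{j(l)}w_{s|l}.
\]
For the empty string we put $y_\emptyset=0$. The intervals of summation in $a_s$ are those of Fenwick's binary indexed tree \cite{Fenwick}. By the binary expansion of $t$, each $y_s$ is a sum of at most $M$ distinct atoms. Thus a path of $N$ steps can be followed with sparse vectors. The atoms form a triangular system, so they are independent, and at level $j$
\begin{equation}\label{eq:atomnorm}
\norm{a_s}^2=(1+j/2)\sigma_j^2\le(M+1)\beta_s^2 .
\end{equation}

\begin{lemma}\label{lem:tree}
The tree blocks are $\theta$-stable.
\end{lemma}
\begin{proof}
Assume \eqref{eq:stable} and put $d_s=\ip{Tc}{w_s}/\sigma_{j(s)}$. Fix a level $j$ and let
\[
\zeta=\eta/\sigma_j,\qquad U=\{s:|c'_s|>\zeta^{2/(2-p)}\}.
\]
Then $\sum_{j(s)\ge j}d_s^2\le\zeta^2$, $|U|^{1/2}\zeta\le\zeta^\theta$ and $\sum_{s\notin U}|c_s'|\le\zeta^\theta$. The masses at levels $\ge j$ are at least $\sigma_j^\theta$. Hence, for every set $F$ of at most $|U|$ nodes of level $\ge j$,
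\begin{equation}\label{eq:split}
\sum_{s\in F}|d_s|\le\zeta^\theta,\qquad\sum_{s\notin U,\ j(s)\ge j}|c_s|\le2\zeta^\theta .
\end{equation}

For a node $s$ of level $j$, let $\Pi(s)$ be the set of nodes that extend $s$ by $2^j$ letters. They have level greater than $j$. An atom other than $a_s$ contains $w_s$ if and only if it contains $w_u$ for some $u\in\Pi(s)$, and this $u$ is unique. Therefore
\[
c_s=d_s-\sum_{u\in\Pi(s)}d_u .
\]
Let $S$ be the set of nodes of level $j$ in $U$, and let $\Pi$ be the disjoint union of the sets $\Pi(s)$, $s\in S$. The lengths of nodes in $\Pi$ are multiples of $2^{j+1}$. Consequently, if $u'\in\Pi$ properly extends $u\in\Pi$, then a node of $S$ lies strictly between them.

Let $\Pi_1$ consist of the $u\in\Pi$ that have an extension in $U$, possibly $u$ itself, and let $\Pi_2=\Pi\setminus\Pi_1$. By the preceding observation, sending $u\in\Pi_1$ to a shortest such extension is injective, so $|\Pi_1|\le|U|$. For the same reason no node of $\Pi_2$ extends another one. Thus an atom contains at most one $w_u$ with $u\in\Pi_2$. If it does, its index lies outside $U$ and has level greater than $j$. With \eqref{eq:split} we get
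\[
\sum_{j(s)=j}|c_s|\le\sum_{s\in S}|d_s|+\sum_{u\in\Pi_1}|d_u|+\sum_{s\notin U,\ j(s)\ge j}|c_s|\le4\zeta^\theta .
\]
Multiplying by $\sigma_j^\theta$ and summing over $j$ gives $|c|_\beta\le4(M+1)\eta^\theta\le L\eta^\theta$.
\end{proof}

\begin{theorem}\label{thm:prior}
Let $p=\liminf p_k<1$. There are positive radii, all equal to one if $p_k\equiv p$, and an injective admissible operator such that, as $\delta\to0$,
\[
\omega(\delta)=\delta^{\frac{2-2p}{2-p}+o(1)},\qquad\eprior(\delta)=\delta^{\frac{2-2p}{3-2p}+o(1)}=\omega(\delta)^{\kappa(p)+o(1)}.
\]
\end{theorem}
\begin{proof}
Let $A$ be obtained from the tree blocks by Proposition~\ref{prop:assemble}. Fix a block and put $\delta_*=\sigma_0\nu^{-1/2}$. Suppose that $\eprior(\gamma\delta_*)<\gamma E$, and choose $R$ and $\alpha$ accordingly. The function
\[
\Psi(y)=\frac1{2\gamma^2}\inf_x\big\{\norm{Ax-\gamma y}^2+\alpha R(x)\big\},\qquad y\in H,
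\]
is convex. If the infimum at $y$ is attained at $x$ and $\xi=y-Ax/\gamma$, then optimality gives $\alpha R(z)\ge\alpha R(x)+2\gamma\ip{\xi}{A(z-x)}$ for all $z$. This implies
\begin{equation}\label{eq:subgrad}
\Psi(y')\ge\Psi(y)+\ip{\xi}{y'-y}\qquad(y'\in H).
\end{equation}
Let $s$ be a node or the empty string, and let $e\in H$ with $\norm{e}\le\delta_*$. By Proposition~\ref{prop:assemble}~(i), $\gamma(y_s+e)$ is the data of a $\gamma\delta_*$-instance. By (ii), inequality \eqref{eq:subgrad} therefore holds at $y=y_s+e$ with some $\xi$ satisfying
\begin{equation}\label{eq:close}
|\ip{\xi-e}{v}|\le E|v|_*\qquad(v\in H).
\end{equation}

Suppose that $s$ has length $t<N$, and denote its one-letter extensions by $si$. Put $\sigma=\sigma_{j(t+1)}$, $v=\nu^{-1/2}\sum_iw_{si}$ and $b=\sigma\nu^{-1/2}\ge\delta_*$. The mean of the vectors $y_{si}$ is $y_s+bv$. Each atom contains at most one $w_{si}$, so $|v|_*\le b/\eps$. We apply \eqref{eq:subgrad} and \eqref{eq:close} from $y_s$ to $y_s+\frac12\delta_*v$, and from there to $y_s+bv$. Together with convexity this gives
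\[
\frac1\nu\sum_i\Psi(y_{si})-\Psi(y_s)\ge\frac{\delta_*}2\Big(b-\frac{\delta_*}2\Big)-bE|v|_*\ge\frac{\delta_*^2}4-E\sigma^2 .
\]
Start at the empty string and choose an extension with the largest value of $\Psi$ in each step. We have $N\delta_*^2=1/\nu\ge\eps/2$ and $\sum_{t\le N}\sigma_{j(t)}^2\le M+1$. So we arrive at a node $s$ of length $N$ with
\[
\Psi(y_s)-\Psi(0)\ge\eps/8-(M+1)E .
\]
On the other hand, $0\le\ip{a_u}{y_s}\le\norm{a_u}^2$ for every node $u$, so $|y_s|_*\le M+1$ by \eqref{eq:atomnorm}. Using \eqref{eq:subgrad} and \eqref{eq:close} from $y_s$ to $0$, we find $\Psi(y_s)-\Psi(0)\le(M+1)E$. Hence $E\ge\eps/(16(M+1))$.

We have shown that
\[
\eprior(\gamma\delta_*)\ge N^{-\theta/2+o(1)},\qquad\text{where}\quad\gamma\delta_*=N^{-(2+\theta)/4+o(1)}.
\]
The logarithms of consecutive noise levels have ratio tending to one, and $\eprior$ is monotone. Thus $\eprior(\delta)\ge\delta^{\theta\kappa(p)+o(1)}$ as $\delta\to0$. Moreover, $\omega(\delta)\le\delta^{\theta-o(1)}$ by Proposition~\ref{prop:assemble}~(iii), and $\eprior(\delta)\le\omega(\delta)^{\kappa(p)-o(1)}$ by Theorem~\ref{thm:upper} with $q\uparrow p$. These three inequalities give the assertion.
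\end{proof}

\begin{example}
On the unit ball of $\ell^{1/2}$ we obtain an operator for which the penalty $\sum|x_k|^{1/2}$ has worst-case error $\delta^{2/3+o(1)}$. The penalty $R_A$ has error $\delta^{1/2+o(1)}$, and no convex penalty with an a priori parameter choice has a better order.
\end{example}

\begin{remark}\label{rem:compact}
Along a sequence of noise levels, $\kappa(p)$ is also sharp for compact operators on $\ell^2$. Use tree blocks $n_1<n_2<\dots$ and one coordinate $k\in I$ per atom, with $r_k=\rho_l\beta_s$ and $Ae_k=\lambda_la_s/r_k$ in the $l$-th block. Outside $I$ put $r_k=0$ and $Ae_k=0$. The numbers are chosen inductively. First take $\rho_l\le\eps_{l-1}^2$, starting with $\rho_1=1/2$. Then take $n_l$ so large that $\eps_l\le\rho_l^{\,l}$. Finally take $\lambda_l$ so small that the block has operator norm at most $2^{-l}$ on $\ell^2$, and that the earlier blocks contribute at most $\eps_l^2$ to $\omega(\lambda_l\delta_*)$. The later blocks contribute at most $\rho_{l+1}\le\eps_l^2$. Lemma~\ref{lem:tree} gives $\omega(\lambda_l\delta_*)\le\eps_l^{1/\kappa(p)-o(1)}$. The argument with $\Psi$ is unaffected by the scaling of the data and gives $\eprior(\lambda_l\delta_*)\ge\eps_l^{1+o(1)}$.
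\end{remark}

\section{Lower bounds -- the a posteriori case}

Now we turn to parameters that depend on the data. The function $\Psi$ may then change at every node, and the previous argument breaks down. All that remains is that the sublevel sets of $R$ are convex and nested. To exploit this we need blocks with more symmetry, at the cost of a smaller stability exponent. Put
\[
\vartheta=(1-p)\theta,\qquad B=2^n,\qquad\sigma_j=(B^j/N)^{1/2}\quad(0\le j\le n),\qquad\eps=\sigma_0^\vartheta,
\]
and let $0<\delta_*\le\sigma_0$ and $\nu\in\mathbb N$ be parameters.

All tuples in this section are strictly increasing, with letters from $\{1,\dots,\nu\}$. A \emph{word of level $0$} is a single letter. For $0\le j<n$, a \emph{closed word of level $j$} is a word $s$ of level $j$ followed by one more letter $g$. A \emph{word of level $j+1$} is a concatenation
\begin{equation}\label{eq:word}
(u_{-B},\dots,u_{-1},v,u_1,\dots,u_B)
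\end{equation}
of $2B$ closed words $u_i$ of level $j$ and one word $v$ of level $j$, its \emph{center}. Taking centers repeatedly, a word $s$ of level $n$ yields words $s^{(j)}$ of all levels $j\le n$.

Let $H$ have an orthonormal basis $\{w_u\}$ indexed by the letters and the closed words. For a word $s$ of level $0$ put $y(s)=\delta_*w_s$. Recursively, for a closed word $(s,g)$ of level $j$ and for the word \eqref{eq:word}, put
\[
a_{(s,g)}=2y(s)+\sigma_jw_{(s,g)},\qquad y(u_{-B},\dots,v,\dots,u_B)=y(v)+\sum_{i\ne0}a_{u_i}.
\]
The atoms are the vectors $a_u$, with mass $\sigma_j^\vartheta$ at level $j$. They are independent by triangularity. If $s$ has level $j$, then $y(s)$ is the sum of one vector of norm $\delta_*$, which will be the noise, and of $2Bj$ atoms. We say that these atoms are \emph{displayed} in $s$.

The summands in the recursion are orthogonal. By induction, $\norm{y(s)}^2\le11^j\sigma_j^2$ and $\norm{a_u}^2\le5\cdot11^j\sigma_j^2$ at level $j$. A basis vector that occurs in some $y(s)$ or $a_u$ does so with its original weight, $\delta_*$ or $\sigma_j$, multiplied by a factor between $1$ and $2^n$. In particular, $0\le\ip{a_u}{y(s)}\le2^n\norm{a_u}^2$. For words $s$ of level $n$ we conclude that
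\begin{equation}\label{eq:wordnorms}
\norm{a_u}\le L\beta_u,\qquad\norm{y(s)}\le L,\qquad|y(s)|_*\le L,\qquad|y(s^{(0)})|_*\le2^n\delta_*^2/\eps .
\end{equation}

\begin{lemma}\label{lem:wordstable}
These blocks are $\vartheta$-stable for every choice of $\nu$ and $\delta_*$.
\end{lemma}
\begin{proof}
Assume \eqref{eq:stable}, fix a level $j$, and define $d_u$, $\zeta$ and $U$ as in Lemma~\ref{lem:tree}, with closed words in place of nodes. Since $\sigma_j^\vartheta\ge\sigma_j^\theta$, the estimates \eqref{eq:split} remain valid. For a closed word $u$ of level $j$, let $\Pi(u)$ be the set of closed words $(s,g)$ such that $a_u$ is displayed in $s$. The recursion gives
\[
c_u=d_u-2\sum_{u'\in\Pi(u)}d_{u'} .
\]
An atom contains $w_{u'}$ for at most one $u'\in\Pi(u)$, since $u'$ has to be the smallest closed subword of its index that properly contains $u$. So at most $|U|$ elements of $\Pi(u)$ occur in atoms with index in $U$. By \eqref{eq:split}, their $|d_{u'}|$ add up to at most $\zeta^\theta$, and those of the remaining elements to at most $2^{n+1}\zeta^\theta$. If $\zeta\le1$, then also $|d_u|\le\zeta^\theta$, and thus $|c_u|\le2^{n+3}\zeta^\theta$. It follows that
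\[
|c_u|\le\min\{|c_u'|,2^{n+3}\zeta^\theta\}+|c_u''|\le2^{n+3}\zeta^\vartheta|c'_u|^p+|c_u''| .
\]
This also holds for $\zeta>1$, because $|c'_u|\le1$. Multiplying by the masses and summing gives $|c|_\beta\le2^{n+3}\eta^\vartheta+\eta^\theta\le L\eta^\vartheta$.
\end{proof}

The next lemma says that a residual which absorbs the noise must be strongly correlated with the data. We use Ramsey's theorem in the following form: for all $k$ and $l$ and any given number of colors, every coloring of the $l$-element subsets of a sufficiently large finite set is constant on the $l$-element subsets of some $k$-element set. The passage to the limit is that of Brunel and Sucheston \cite{BS}.

\begin{lemma}\label{lem:ramsey}
Given $n$ and $\delta_*$, the following holds for sufficiently large $\nu$. Let $Y\supset H$ be a Hilbert space. For each word $s$ of level $n$, let $Q_s\subset Y$ be convex and let $y(s)-\xi_s$ be a point of $Q_s$ nearest to $y(s)$. Assume that the sets $Q_s$ are totally ordered by inclusion, and that
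\[
\norm{\xi_s}\le3,\qquad\ip{\xi_s}{y(s^{(0)})}\ge\delta_*^2/2\qquad\text{for all }s.
\]
Then $\ip{\xi_s}{y(s)}\ge2^{-n-2}N\delta_*^2$ for some $s$.
\end{lemma}
\begin{proof}
Suppose that there are counterexamples for arbitrarily large $\nu$. Write $s'\preceq s$ if $Q_{s'}\subset Q_s$. In this case $y(s')-\xi_{s'}\in Q_s$, and the variational inequality for the nearest point gives
\begin{equation}\label{eq:proj}
\ip{\xi_s}{y(s')-y(s)}\le\ip{\xi_s}{\xi_{s'}-\xi_s}\le\tfrac12\big(\norm{\xi_{s'}}^2-\norm{\xi_s}^2\big).
\end{equation}

\emph{Step 1: Passing to a limit.} The \emph{order type} of a pair of tuples records how their letters interlace and which of them coincide. Only finitely many order types occur here. Given $k$, we apply Ramsey's theorem successively to all of them. This yields a counterexample and a set of $k$ letters on which $\norm{\xi_s}^2$ is constant up to $1/k$, the number $\ip{\xi_s}{w_u}$ is determined up to $1/k$ by the order type of $(s,u)$, and the relation $s'\preceq s$ is determined by the order type of $(s,s')$.

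Let $k\to\infty$ along a subsequence for which these finitely many data converge. We use the limits for words with \emph{rational} letters, for which $y(s)$ and $a_u$ are defined as before. We obtain a total preorder $\preceq$ on the words of level $n$ and linear functionals $\xi_s$ on the span of the $w_u$, all depending only on order types. They satisfy:
\begin{enumerate}[(a)]
\item If $\xi_s(y(s')-y(s))>0$, then $s\prec s'$ strictly. This is the limit of \eqref{eq:proj}.
\item If $u$ has a letter that is not in $s$, then $\xi_s(w_u)=0$. Indeed, infinitely many $u$ then have the same order type relative to $s$, while $\sum_u\xi_s(w_u)^2\le9$ by Bessel's inequality.
\item The numbers $t_j=\xi_s(y(s^{(j)}))$ do not depend on $s$. They satisfy $t_0\ge\delta_*^2/2$ and $t_n\le2^{-n-2}N\delta_*^2$.
\end{enumerate}
We show that $t_j>0$ implies $t_{j+1}\ge Bt_j/2$. Since $B^n=N$, this contradicts (c). Write $s^{(j+1)}$ as in \eqref{eq:word} and put $b_i=\xi_s(a_{u_i})$. These numbers do not depend on $s$ either, and $t_{j+1}=t_j+\sum_{i\ne0}b_i$.

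\emph{Step 2: All $b_i$ are nonnegative.} Obtain $s'$ from $s$ by replacing $u_i$ with a closed word made of new letters. By (b),
\[
\xi_s(y(s')-y(s))=-b_i=\xi_{s'}(y(s)-y(s')).
\]
If $b_i<0$, then (a) gives both $s\prec s'$ and $s'\prec s$, which is impossible.

\emph{Step 3: On one side of the center, at most one $b_i$ is below $t_j/2$.} Otherwise there are indices $-k<-k'<0<l'<l$ at which $b_i<t_j/2$. Call $(u_{-k},\dots,v,\dots,u_l)$ the \emph{window} of $s$. A \emph{right move} keeps all letters outside the window and replaces the window by
\[
\big(\underbrace{u_{-k+1},\dots,u_{-1}}_{\text{without }u_{-k'}},\ (v,g),\ u_1,\ v',\ u_2,\dots,u_l,\ u'\big).
\]
Here the letter $g$, the new center $v'$ and the closed word $u'$ consist of new rational letters in the appropriate gaps. There are again $k$ closed words to the left of the center and $l$ to the right, so the result is a word $s'$ of level $n$. By (b) we have $\xi_s(a_{(v,g)})=2t_j$ and $\xi_s(y(v'))=\xi_s(a_{u'})=0$. Therefore
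\[
\xi_s(y(s')-y(s))=2t_j-t_j-b_{-k}-b_{-k'}>0,
\]
and $s\prec s'$.

After $l$ right moves, the center lies to the right of the original window. Each further move deletes the leftmost closed word of the window and inserts letters only to the right of the original window. After $k$ further moves we thus reach a word $s^+\succ s$ whose window lies entirely to the right of that of $s$.

A \emph{left move} deletes $u_{l'}$ and $u_l$, closes $v$ with a new letter, inserts a new center between $u_{-2}$ and $u_{-1}$, and inserts a new closed word just before $u_{-k}$. The same computation shows that it also increases strictly in the preorder. Repeating it, we reach a word $s^-\succ s$ whose window lies entirely to the left of that of $s$. But $(s^-,s)$ has the same order type as $(s,s^+)$, so $s^-\prec s$. This contradiction completes Step 3.

Steps 2 and 3 give $t_{j+1}\ge t_j+(B-1)t_j/2\ge Bt_j/2$, as required.
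\end{proof}

\begin{theorem}\label{thm:post}
Let $p=\liminf p_k<1$ and $\vartheta=2(1-p)^2/(2-p)$. For each of the following statements there are positive radii, all equal to one if $p_k\equiv p$, and an injective admissible operator with $\omega(\delta)\le\delta^{\vartheta-o(1)}$ for which it holds as $\delta\to0$.
\begin{enumerate}[\it (i)]
\item $\epost(\delta)\ge\omega(\delta)^{\kappa'(p)+o(1)}$, where $\kappa'(p)=\dfrac{2-p}{3-3p+p^2}<1$.
\item $\edisc(\delta)\ge\delta^{\vartheta/2+o(1)}\ge\omega(\delta)^{1/2+o(1)}$ for every fixed $\tau\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\delta_*=(\eps/N)^{1/2}$ for (i) and $\delta_*=1/(\rho N)$ for (ii). Both are at most $\sigma_0$, since $n\ge4$. Choose $\nu$ for each $n$ by Lemma~\ref{lem:ramsey}, and then $A$ by Lemma~\ref{lem:wordstable} and Proposition~\ref{prop:assemble}. Given a small $\delta$, use the first block with $\gamma\delta_*\le\delta$. Then $\delta\le2^{Cn}\gamma\delta_*$.

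By Proposition~\ref{prop:assemble}~(i), each word $s$ of level $n$ gives a $\delta$-instance $(x_s^\dag,\gamma y(s))$ with noise $\gamma y(s^{(0)})$. Suppose that for some convex $R$, each of these instances has an $R$-fit $x_s$ with
\begin{equation}\label{eq:good}
\norm[1]{x_s-x_s^\dag}\le\gamma E,\qquad\text{where }E\le2^{-n-1}\eps .
\end{equation}
Put $Q_s=\{Az/\gamma:R(z)\le R(x_s)\}$ and
\[
\xi_s=y(s)-Ax_s/\gamma=y(s^{(0)})+A(x_s^\dag-x_s)/\gamma .
\]
Then $\norm{\xi_s}\le\delta_*+2E\le3$. Proposition~\ref{prop:assemble}~(ii) and \eqref{eq:wordnorms} give $\ip{\xi_s}{y(s^{(0)})}\ge\delta_*^2/2$. So Lemma~\ref{lem:ramsey} applies. Using \eqref{eq:wordnorms} again, we find a word $s$ with
\begin{equation}\label{eq:final}
2^{-n-2}N\delta_*^2\le\ip{\xi_s}{y(s)}\le\min\{\delta_*^2+LE,\ L\norm{\xi_s}\}.
\end{equation}

In case (i), this is impossible for $E=2^{-n-3}\eps/L$. Hence $\epost(\delta)\ge N^{-\vartheta/2+o(1)}$, whereas $\delta=N^{-(2+\vartheta)/4+o(1)}$. The claim follows from $\omega(\delta)\le\delta^{\vartheta-o(1)}$ and $2/(2+\vartheta)=\kappa'(p)$.

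In case (ii), the residuals are restricted by $\norm{\xi_s}\le\tau\delta/\gamma\le\tau2^{Cn}\delta_*$. Then \eqref{eq:final} gives $2^{n^{3/2}}\le\tau2^{Cn}$, which is false for large $n$. So \eqref{eq:good} cannot hold, and $\edisc(\delta)\ge2^{-n-1}\gamma\eps=N^{-\vartheta/2+o(1)}$, whereas $\delta=N^{-1+o(1)}$.
\end{proof}

The order in (ii) matches the upper bound of Remark~\ref{rem:disc}. Combining Theorem~\ref{thm:upper} with Theorem~\ref{thm:post}~(i), we obtain the announced characterization.

\begin{corollary}
For exponents $0<\underline p\le p_k\le1$ the following are equivalent:
\begin{enumerate}[\it (i)]
\item $p_k\to1$;
\item $\eprior(\delta)=O(\omega(\delta)^a)$ for all radii, all admissible operators and all $0<a<1$;
\item $\epost(\delta)=O(\omega(\delta)^a)$ for all radii, all admissible operators and all $0<a<1$.
\end{enumerate}
\end{corollary}

\section{Conclusions and remarks}

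We have compared regularization by the F-norms $\sum|x_k|^{p_k}$ with regularization by arbitrary convex penalties. The advantage of the former is governed by the single number $p=\liminf p_k$. If $p=1$, a convex penalty always reaches the same order. If $p<1$, a priori parameter choices retain exactly the fraction $(2-p)/(3-2p)$ of the order in the worst case, and no parameter choice retains all of it.

The lower bounds concern the regularized solutions themselves, and the loss is due to their bias. It can be removed outside the variational scheme: Lemma~\ref{lem:sample} with $\alpha=m=1$ and \eqref{eq:scale} show that the rescaled vector $2x_1$ has error $O(\omega(\delta))$. We make no claim that $R_A$ can be evaluated efficiently. Moreover, our operators are built from very large blocks, so the results leave room for convex penalties to be optimal in structured problems, as they are in \cite{MH}.

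Several questions remain open. For arbitrary parameter choices we only know that the worst-case exponent lies between $\kappa(p)$ and $\kappa'(p)$. Both bounds tend to $2/3$ as $p\to0$ and to $1$ as $p\to1$. We do not know whether \eqref{eq:square} is necessary in Theorem~\ref{thm:nakano}. Finally, it would be interesting to find the corresponding exponents for errors measured in $\ell^2$.

\end{document}
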